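# When Can Two-sample Instrumental Variable Estimation Dispense with the Auxiliary Sample? Estimators and Sharp Efficiency Bounds under an Independent Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample instrumental variable methods take the outcome from a primary sample and the endogenous regressor from an auxiliary sample. The doubly robust estimators of Shu and Tan require a first stage common to the two populations and one correct working model, and their precision is limited by the auxiliary sample size. We study how far they can be improved when the structural error has a positive density and is independent of the instrument.

Suppose that the regressor is binary, and that its effect follows a smooth parametric model, has known sign, and is bounded away from zero and infinity. We construct a root-$n$ consistent estimator from the primary sample alone, in which the regressor is never observed. It is valid for an open dense set of selection mechanisms.

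We then find the efficiency bound in closed form for the linear model with a binary instrument, a nonzero coefficient, and a positive, regular latent density. If the regressor is not supported on a lattice, the bound is the one Shu and Tan already attain, so independence gains nothing. On a lattice, the outcome modulo the coefficient can carry further information. Whenever it does, their variance exceeds the bound by a factor that diverges as the auxiliary sampling fraction tends to zero. We give one-step estimators that attain the new bounds.

**Key words and phrases.** Data combination; Double robustness; Instrumental variable quantile model; Lattice distribution; Semiparametric efficiency; Two-sample instrumental variable estimation.

## 1 Introduction

An outcome and a treatment are often recorded in different data sets. Two-sample instrumental variable (IV) estimation connects them through an instrument recorded in both (Angrist and Krueger, 1992). A primary sample of size $n_1$ contains $(Y,U)$ and an auxiliary sample of size $n_0$ contains $(X,U)$, where $U$ consists of an instrument $Z$ and covariates. The auxiliary sample may be much smaller and may represent a different population. In the housing study of Shu and Tan (2018), $X$ is binary, $n_1=279129$, and $n_0=21718$.

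Much work has gone into making this use of auxiliary data efficient and robust. Graham et al. (2016) obtained efficiency bounds for separable moment restrictions. Shu and Tan (2018) developed augmented inverse probability weighted and calibrated estimators that are consistent if either a propensity score (PS) model or an outcome regression (OR) model is correct. Zhao et al. (2019) examined heterogeneous samples, and Sun and Miao (2022) obtained multiply robust estimators of average treatment effects. All of these methods transfer a first stage from the auxiliary population. For a nonzero effect, their variances contain a term of order $n_0^{-1}$.

We ask whether these features are unavoidable when the instrument is independent of the error, rather than only uncorrelated with it. With a single complete sample, independence is known to improve efficiency (e.g., Poirier, 2017). With two samples, the answer depends on the support of $X$. If $Y=\beta X+\varepsilon$ and $X$ is an integer, then
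$$Y \bmod \beta=\varepsilon \bmod \beta .$$
Hence $Y\bmod\beta$ is independent of $Z$. This restriction on $\beta$ does not involve $X$.

We make three contributions. First, we turn this observation into a root-$n_1$ consistent estimator that uses no auxiliary data and no PS or OR model. For binary $X$, it extends to smooth parametric versions of the IV quantile model of Chernozhukov and Hansen (2005), with bounded effects of known sign that stay away from zero. The estimator needs an identification condition, which we prove to hold on an open dense set of selection mechanisms and in two explicit classes.

Second, for the linear model with a binary instrument and under regularity conditions, we calculate the efficiency bound with and without the auxiliary sample. For a lattice regressor, the displayed restriction accounts for everything that independence adds. For any other regressor, independence adds nothing, and the primary sample alone has zero information.

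Third, in the lattice case we attain both bounds, starting from a root-$n_1$ consistent estimator. Attaining the two-sample bound uses correct working models, as in Shu and Tan (2018).

Several ingredients have precedents. Periodic statistics are used to estimate an unknown unit of measurement (Broadbent, 1955; Kendall, 1974), and zeros of a Fourier transform are used to estimate the length of a blur (Cannon, 1976). Dong and Lewbel (2011) identify an unobserved binary factor that is independent of a symmetric error, whereas our regressor is endogenous. Iterated maps appear in the one-sample identification arguments of Torgovitsky (2015) and D'Haultfœuille and Février (2015). Loh (2019) proves generic identification under independence when the regressor is observed. To our knowledge, neither the estimator without a first stage nor the lattice dichotomy has appeared before.

## 2 Setup and existing estimators

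Let $T$ indicate membership in the primary sample, and let $n=n_1+n_0$. Write $E$ and $\tilde E$ for the expectation and sample average in the merged data, and $E_1$ and $\tilde E_1$ for their primary counterparts. The usual assumptions for data combination are as follows.

- **(A1)** Units are independent, and each comes from the primary population with probability $q\in(0,1)$.
- **(A2)** The distribution of $X$ given $U$ is the same in both populations.
- **(A3)** The propensity score $\pi(U)=P(T=1\mid U)$ lies in $(0,1)$.

The linear model for the primary population is
$$Y=\beta X+\varepsilon, \tag{1}$$
where $\varepsilon$ absorbs the intercept and the contribution of the covariates. Our additional assumption is the following.

- **(A4)** In the primary population, $\varepsilon$ and $Z$ are independent.

Assumption (A4) does not restrict the dependence between $X$ and $\varepsilon$. It holds in the simulation design of Shu and Tan (2018).

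For $Z\in\{0,1\}$, put $\rho=E_1Z$, $\sigma^2=\rho(1-\rho)$, and
$$\zeta=(Z-\rho)/\sigma^2,\qquad \Delta=E_1(\zeta X),\qquad \alpha=E_1\varepsilon,\qquad m(U)=E_1(X\mid U).$$
Thus $\Delta$ is the first-stage difference in means. Let $\hat\beta_{\rm DR}$ be any of the doubly robust estimators in Shu and Tan (2018, Section 3), applied to $E_1\{(1,Z)^{\mathrm T}(Y-\alpha-\beta X)\}=0$. When both working models are correct, and under their regularity conditions,
$$\hat\beta_{\rm DR}-\beta=\tilde E(F)/\Delta+o_p(n^{-1/2}), \tag{2}$$
where
$$F=\frac{\zeta}{q}\left[T\{Y-\alpha-\beta m(U)\}-(1-T)\frac{\pi(U)}{1-\pi(U)}\beta\{X-m(U)\}\right].$$
With $W=E(F^2)$, the asymptotic variance is $V_{\rm NP}=W/\Delta^2$. This is the nonparametric efficiency bound when $\varepsilon$ and $Z$ are only uncorrelated.

## 3 Estimation without auxiliary data

### 3.1 Invariant moment restrictions

This section uses only an i.i.d. primary sample of $(Y,Z)$, and does not assume (A1)–(A3). Let $X\in\{0,\ldots,K\}$ with $K\ge1$, and suppose that
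$$Y=\phi_{\theta_0}^{X}(\varepsilon), \tag{3}$$
where $\phi^j$ denotes the $j$th iterate of an increasing map $\phi$. The choice $\phi_\beta(e)=e+\beta$ gives (1).

For binary $X$, model (3) with (A4) is the observable form of the model of Chernozhukov and Hansen (2005). The map $\phi$ sends each quantile of the untreated outcome to the same quantile of the treated outcome. Individual effects therefore need not be constant.

A prime denotes differentiation in the argument, and a dot denotes differentiation in $\theta$. We impose two conditions.

- **(C1)** The set $\Theta\subset\mathbb R^k$ is compact and convex, with $\theta_0$ in its interior. The function $\phi_\theta(e)$ is continuously differentiable in $(\theta,e)$, with $\phi'_\theta>0$. For known constants $0<c<C$,
$$c\le\phi_\theta(e)-e\le C,\qquad |\dot\phi_\theta(e)|\le C,\qquad |\log\phi_\theta'(e)|\le C/(1+e^2).$$
Distinct values of $\theta$ give distinct maps, and the components of $\dot\phi_{\theta_0}$ are linearly independent.
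- **(C2)** The error has a positive density $f$ on $\mathbb R$ and a finite mean. The instrument is scalar, bounded, and not constant.

For example, (C1) covers $\phi_\theta(e)=e+\theta_1+\theta_2\tanh e$ on compact convex subsets of $\{|\theta_2|<\min(1,\theta_1)\}$. A negative effect is handled by changing the sign of $Y$.

Let $\mathcal W$ be the space of $C^1$ functions on $\mathbb R$ that vanish outside $[-C,2C]$, with the $C^1$ norm. For $w\in\mathcal W$, define
$$H_{\theta,w}(y)=\sum_{j\in\mathbb Z}w\{\phi_\theta^j(y)\}.$$
The sum has finitely many nonzero terms, and $H_{\theta,w}\circ\phi_\theta=H_{\theta,w}$. Consequently $H_{\theta_0,w}(Y)=H_{\theta_0,w}(\varepsilon)$, whatever the value of $X$.

Fix $w_1,w_2,\ldots$ with dense span in $\mathcal W$ and $\sum_l\|w_l\|_{C^1}^2<\infty$. Define the square-summable array
$$M(\theta)=\Big[\operatorname{cov}_1\{Z^i/i!,\ H_{\theta,w_l}(Y)\}\Big]_{i,l\ge1},$$
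and let $\hat M(\theta)$ be its sample version. By (A4), $M(\theta_0)=0$.

### 3.2 The estimator

In the linear model, $M$ also vanishes at $\beta/2,\beta/3,\ldots$. We therefore first select the largest approximate zero and then refine it.

1. Let $\check\theta$ maximize $\phi_\theta(0)$ subject to $\|\hat M(\theta)\|\le n_1^{-1/4}$. If no value is feasible, choose $\check\theta$ arbitrarily.
2. Let $\hat\theta$ minimize $\|\hat M(\theta)\|$ subject to $\phi_\theta(0)\ge\phi_{\check\theta}(0)-c/4$.

Put $\Theta_0=\{\theta\in\Theta:\phi_\theta(0)\ge\phi_{\theta_0}(0)-c/2\}$. The identification condition is that, for some $\delta>0$,
$$\|M(\theta)\|\ge\delta|\theta-\theta_0|\quad\text{for all }\theta\in\Theta_0. \tag{4}$$

**Proposition 1.** *Suppose that model (3), Assumption (A4), Conditions (C1)–(C2), and (4) hold. Then $n_1^{1/2}(\hat\theta-\theta_0)$ converges in distribution to a centered normal vector.*

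It remains to show that (4) is a mild requirement. The *selection mechanism* is $s=(s_1,\ldots,s_K)$, where $s_x(e,z)=P_1(X=x\mid\varepsilon=e,Z=z)$. One standard form for binary $X$ is
$$s_1(e,z)=F_N\{a(z)+b(e)\}. \tag{5}$$
Here $F_N$ is the standard normal distribution function, $b$ is strictly monotone, and $a(Z)$ is bounded with infinite support. This form includes threshold-crossing selection with a Gaussian copula and nonzero endogeneity.

**Proposition 2.** *Suppose that model (3), Assumption (A4), and Conditions (C1)–(C2) hold.*

*(i) Fix $\theta_0$ and the distributions of $\varepsilon$ and $Z$. The selection mechanisms satisfying (4) form an open dense subset of all selection mechanisms, in the supremum norm.*

*(ii) Condition (4) holds if $X$ is binary and follows (5).*

*(iii) Condition (4) holds in model (1) with binary $X$ if $t\mapsto E_1\{(Z-E_1Z)Xe^{it\varepsilon}\}$ has no real zero.*

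Under (5), identification does not require a parametric model for $\phi$.

**Corollary 1.** *Consider all models $Y=\phi^X(\varepsilon)$ with binary $X$ that satisfy (A4), (C2), and (5), where $\phi$ is any increasing homeomorphism of $\mathbb R$ with $\phi(e)>e$. Within this class, with $\phi$, $f$, $a$, and $b$ all unknown, the distribution of $(Y,Z)$ determines $\phi$.*

**Robustness.** The estimator $\hat\theta$ is unaffected if both working models are wrong, if the first stages differ between populations, or if the populations do not overlap. By Proposition 2(i), one binary instrument generically suffices for any finite number of parameters.

**Scope of identification.** We do not claim identification over all selection mechanisms. The sign of the effect must also be supplied, because in model (1) the primary sample cannot distinguish $(\beta,X)$ from $(-\beta,K-X)$.

**Stability.** Suppose that the recorded outcome is $Y^*$, with $E_1|Y^*-Y|\le\eta$. By (S1) below, $M$ changes by at most $C_1\eta$ uniformly in $\theta$, for a constant $C_1$. If $C_1\eta$ is added to the tolerance in Step 1, the proof of Proposition 1 gives $|\check\theta-\theta_0|\le2C_1\eta/\delta+o_p(1)$. Small departures from (3) thus cause proportionally small errors.

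## 4 Efficiency in the linear model

### 4.1 Efficiency bounds

We return to model (1) with a binary instrument, and allow $X$ to be discrete or continuous. Let $\nu$ be its primary distribution.

- **(C3)** We have $\beta>0$, $\Delta\ne0$, and $E_1(\varepsilon^2+X^2)<\infty$. Given $U=u$, the pair $(\varepsilon,X)$ has a positive density $p(e,x\mid u)$ with respect to $de\,\nu(dx)$, absolutely continuous in $e$. The variable $S=-X\,\partial_e\log p(\varepsilon,X\mid U)$ satisfies $E_1S^2<\infty$.

We call $X$ *lattice* if $\nu$ is concentrated on an arithmetic progression. In that case, recode $X$ to be integer-valued, with the differences of its values having greatest common divisor one. Put $R=Y\bmod\beta$ and
$$g(e)=f(e)\{E_1(X\mid\varepsilon=e,Z=1)-E_1(X\mid\varepsilon=e,Z=0)\}.$$
Let $\bar f(r)=\sum_jf(r+j\beta)$ and $\bar g(r)=\sum_jg(r+j\beta)$ be the wrapped versions of $f$ and $g$. Define
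$$\lambda(R)=-\frac{\bar g'(R)}{\bar f(R)},\qquad \mu(R)=\sigma^2E_1\big[\zeta^2\{Y-\alpha-\beta m(U)\}\mid R\big],\qquad \omega=\frac1{q\sigma^2},$$
and
$$J=\sigma^2E_1\lambda^2=\sigma^2\int_0^\beta\frac{\bar g'(r)^2}{\bar f(r)}\,dr. \tag{6}$$

**Proposition 3.** *Suppose that model (1), Assumptions (A1)–(A4), and Condition (C3) hold, with $Z$ binary and $W<\infty$. Let $I$ be the efficient information for $\beta$ per merged observation, with no parametric restriction on $\pi$, $m$, or $f$.*

*(i) If $X$ is not lattice, then $I^{-1}=V_{\rm NP}$. The efficient information in the primary sample alone is zero.*

*(ii) If $X$ is lattice, then*
$$I=qJ+\frac{\{\Delta-E_1(\lambda\mu)\}^2}{W-\omega E_1\mu^2}. \tag{7}$$
*The efficient information in the primary sample alone is $J$ per observation. It is positive if and only if $\bar g$ is not constant.*

**Corollary 2.** *In the setting of Proposition 3(ii), suppose that $J>0$. Keep the two populations fixed and let $q\to1$. Then $V_{\rm NP}\to\infty$, whereas $I^{-1}\to J^{-1}$.*

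**No improvement off a lattice.** Part (i) is a local asymptotic minimax lower bound for all estimators. By (2), the estimators of Shu and Tan attain it when both working models are correct. This holds for every error density allowed by (C3), however far from normal.

**Discreteness is not enough.** A regressor with values $1,2,3$ falls under part (ii). A regressor with values $\log1,\log2,\log3$ falls under part (i), because $\log3/\log2$ is irrational.

### 4.2 Efficient estimators

Suppose that $X$ is lattice, and let $\check\beta=\beta+O_p(n_1^{-1/2})$ be an initial estimator, such as that of Proposition 1. We use ridge-regularized moment weighting, as in Carrasco and Florens (2000). Define the $\ell_2$-valued function
$$v_b(y)=\big(j^{-3}\cos(2\pi jy/b),\ j^{-3}\sin(2\pi jy/b)\big)_{j\ge1}.$$
Let $\hat Q(b)$ be the primary-sample mean of $v_b(Y)$ for $Z=1$ minus that for $Z=0$. Let $\hat\Sigma$ be the primary-sample covariance operator of $v_{\check\beta}(Y)$. With $\tau=n_1^{-1/5}$, put
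$$\hat G=-\hat Q'(\check\beta),\qquad \hat a_\lambda=(\hat\Sigma+\tau)^{-1}\hat G,\qquad \hat\beta_{\rm P}=\check\beta+\frac{\langle\hat a_\lambda,\hat Q(\check\beta)\rangle}{\langle\hat a_\lambda,\hat G\rangle}.$$

To use the auxiliary sample as well, we impose the following condition. It describes the usual behavior of the doubly robust fits when both working models are correct.

- **(C4)** Expansion (2) holds with $W<\infty$. The estimators $\hat\Delta$ and $\hat W$ are consistent, and the fitted regression satisfies $\tilde E_1|\hat m(U)-m(U)|=O_p(n^{-1/2})$.

Let $\hat\sigma^2$ and $\hat\zeta$ use the primary sample proportion in place of $\rho$, and let $\hat\alpha=\tilde E_1\{Y-\check\beta\hat m(U)\}$. Put
$$\hat\Gamma=\hat\sigma^2\tilde E_1\big[\hat\zeta^2\{Y-\hat\alpha-\check\beta\hat m(U)\}v_{\check\beta}(Y)\big],\qquad \hat a_\mu=(\hat\Sigma+\tau)^{-1}\hat\Gamma .$$
Estimate $E_1\lambda^2$, $E_1(\lambda\mu)$, and $E_1\mu^2$ by $\langle\hat a_\lambda,\hat G\rangle$, $\langle\hat a_\mu,\hat G\rangle$, and $\langle\hat a_\mu,\hat\Gamma\rangle$. Substitution gives estimators $\hat I$ of (7) and $\hat\kappa$ of
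$$\kappa=\{\Delta-E_1(\lambda\mu)\}/(W-\omega E_1\mu^2).$$
Finally, define
$$\hat\beta_{\rm eff}=\hat\beta_{\rm P}+\frac{\hat\kappa}{\hat I}\Big\{\hat\Delta(\hat\beta_{\rm DR}-\hat\beta_{\rm P})-\langle\hat a_\mu,\hat Q(\hat\beta_{\rm P})\rangle\Big\}. \tag{8}$$
The correction in (8) is omitted if it is undefined or exceeds $n_1^{-1/2}\log n_1$ in absolute value.

**Proposition 4.** *Suppose that model (1), Assumption (A4), and Condition (C3) hold, with $Z$ binary, $X$ lattice, $J>0$, and $\check\beta=\beta+O_p(n_1^{-1/2})$.*

*(i) The estimator $\hat\beta_{\rm P}$ is efficient for the primary sample: $n_1^{1/2}(\hat\beta_{\rm P}-\beta)\to N(0,J^{-1})$.*

*(ii) If (A1)–(A3) and (C4) also hold, then $\hat\beta_{\rm eff}$ is efficient for the two samples: $n^{1/2}(\hat\beta_{\rm eff}-\beta)\to N(0,I^{-1})$.*

*(iii) Whatever the auxiliary data and working models, $\hat\beta_{\rm eff}-\beta=O_p(n_1^{-1/2}\log n_1)$.*

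## 5 A numerical example

Take no covariates, $P(Z=1)=1/2$ in both populations, and $f(e)=e^{-|e|}/2$. Let $X$ be binary with $P_1(X=1\mid\varepsilon,Z)=1/4+Z/2$. None of these choices is known to the analyst. Then $g=f/2$, whose Fourier transform has no zero, so Propositions 1, 2(iii), and 4 apply.

Write $h=\sinh(\beta/2)$. Summing two geometric series gives $\bar f(r)=\cosh(r-\beta/2)/(2h)$ on $[0,\beta]$. It follows that
$$J^{-1}=\frac{16}{1-\arctan(h)/h},\qquad qV_{\rm NP}=32+\frac{3\beta^2}{1-q}.$$
Table 1 evaluates these formulas at $n_1/n_0=10$, the ratio in the main simulation of Shu and Tan (2018).

**Table 1.** Asymptotic variance of $n_1^{1/2}(\hat\beta-\beta)$, rounded.

| Estimator | $\beta=1$ | $\beta=2$ | $\beta=3$ | $\beta=4$ |
|---|---|---|---|---|
| $\hat\beta_{\rm DR}$, both samples | 65 | 164 | 329 | 560 |
| $\hat\beta_{\rm P}$, primary sample only | 205 | 61 | 34 | 25 |

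At $\beta=2$, about 1.4 error standard deviations, the estimator that discards the auxiliary sample is 2.7 times as efficient. At $\beta=1$ it is less efficient. The asymptotic variance of $\hat\beta_{\rm eff}$ is no larger than either entry in each column.

Smoother errors are less favorable. With standard normal errors in the same design, the Fourier series of $\bar f$ gives $J\sim(\pi^2/2)\beta^{-2}\exp(-4\pi^2/\beta^2)$ as $\beta\to0$. By Proposition 3, no method based on the primary sample alone can avoid this loss in the local minimax sense.

## 6 Conclusion

Under an independent binary instrument and the stated regularity conditions, the support of the regressor determines how far doubly robust two-sample estimation of a linear model can be improved. Off a lattice, its efficiency bound is unchanged. On a lattice, the exact bound is (7). For a binary regressor with an effect of known sign, the auxiliary sample and both working models are generically unnecessary for root-$n_1$ estimation.

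The limit theorems are pointwise, and the efficiency calculations cover only the linear model with a binary instrument. The outcome must be continuous, so the results do not apply to the binary housing outcomes analyzed by Shu and Tan (2018).

# Supplementary Material

## I Review of semiparametric theory

We use two standard facts (van der Vaart, 1998, Theorem 8.11 and Sections 25.3–25.5).

First, suppose that a path of latent distributions is differentiable in quadratic mean. Then so is the induced path for any fixed function of the latent variables. Its score is the conditional expectation of the latent score.

Second, let $\dot\ell$ be the score for a scalar parameter and $\Lambda$ the linear space of nuisance scores. The efficient score is the projection of $\dot\ell$ on $\Lambda^\perp$, and its variance is the efficient information $I$. Every estimator has local asymptotic minimax mean squared error at least $I^{-1}$ on the root-$n$ scale, interpreted as infinity if $I=0$. An asymptotically linear estimator whose influence function is the efficient score divided by $I$ is regular and efficient.

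## II Technical details

### II.1 Preparation

Write $\phi_0=\phi_{\theta_0}$ and $H_\theta=(H_{\theta,w_l})_{l\ge1}$. The *orbit* of $y$ under $\phi$ is $\{\phi^j(y):j\in\mathbb Z\}$.

**Bounds.** Under (C1), consecutive points of an orbit are between $c$ and $C$ apart. The sum defining $H_\theta(y)$ therefore has at most $3C/c+1$ nonzero terms, each with $|j|\le(|y|+2C)/c$.

The sum of $|\log\phi_\theta'|$ along any orbit is uniformly bounded. Hence $(\phi_\theta^j)'$ is bounded uniformly in $j\in\mathbb Z$, and the chain rule gives $|\partial_\theta\phi_\theta^j|=O(|j|)$. Thus $H_\theta(y)$ is continuously differentiable as an $\ell_2$-valued function, and for a constant $C'$,
$$\|H_\theta(y)\|+\|H'_\theta(y)\|\le C',\qquad \|\dot H_\theta(y)\|\le C'(1+|y|). \tag{S1}$$
The same bounds show that $w\mapsto H_{\theta,w}$ is a bounded linear map in the $C^1$ norm.

**Local extension.** Fix $\theta$ and $y$. The orbit of $y$ meets $[0,C]$. A sufficiently short open interval $\mathcal O$ around $y$ therefore has disjoint iterates, one of which, say $\phi_\theta^j(\mathcal O)$, lies in $[-C,2C]$. Given $h\in C_c^1(\mathcal O)$, take $w=h\circ\phi_\theta^{-j}$. Then $H_{\theta,w}$ equals $h$ on $\mathcal O$ and vanishes outside the iterates of $\mathcal O$.

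**Lemma S1.** *Let $\phi$ and $\tilde\phi$ be increasing homeomorphisms of $\mathbb R$ that lie strictly above the identity. If $\phi(e)$ belongs to the $\tilde\phi$-orbit of $e$ for every $e$, then $\phi=\tilde\phi^j$ for a single $j\ge1$.*

*Proof.* The closed sets $\{e:\phi(e)=\tilde\phi^j(e)\}$, $j\ge1$, are disjoint and cover $\mathbb R$. Only finitely many meet any compact set, because $\tilde\phi^j\to\infty$ uniformly on it. Each set is therefore also open, and $\mathbb R$ is connected. $\Box$

**Lemma S2.** *Let $\mathcal T\subset\mathbb R^k$ be $\sigma$-compact. Let $L_t$, $t\in\mathcal T$, be a Lipschitz family of bounded linear maps from a Banach space to a Hilbert space, each of infinite rank. Then $\{s:L_ts\ne0\text{ for all }t\in\mathcal T\}$ is a countable intersection of open dense sets.*

*Proof.* It suffices to treat compact $\mathcal T$. Given $t_0$, choose vectors $s^1,\ldots,s^{k+1}$ and a bounded linear map $\Pi$ into $\mathbb R^{k+1}$ such that
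$$B_t=(\Pi L_ts^1,\ldots,\Pi L_ts^{k+1})$$
is invertible at $t_0$. Then $B_t^{-1}$ exists and is Lipschitz on a compact neighborhood $\mathcal N$ of $t_0$ in $\mathcal T$.

The set $\{s:L_ts\ne0\text{ on }\mathcal N\}$ is open by compactness. For any $s$, the vector $s+\sum_ia_is^i$ can lie outside this set only if $a=-B_t^{-1}\Pi L_ts$ for some $t\in\mathcal N$. These values of $a$ form a Lipschitz image of a subset of $\mathbb R^k$, which is Lebesgue null in $\mathbb R^{k+1}$. The set is therefore dense. Finitely many neighborhoods $\mathcal N$ cover $\mathcal T$. $\Box$

### II.2 Proof of Proposition 1

Since $|Y-\varepsilon|\le KC$, we have $E_1|Y|<\infty$. By (S1) and the uniform law of large numbers, $\hat M$ and its derivative converge uniformly to $M$ and $\dot M$. By the central limit theorem in Hilbert space, $n_1^{1/2}\hat M(\theta_0)$ has a centered Gaussian limit.

With probability tending to one, $\theta_0$ is thus feasible in Step 1. On that event, $\phi_{\check\theta}(0)\ge\phi_0(0)$, so $\check\theta\in\Theta_0$. Because $\|M(\check\theta)\|=o_p(1)$, condition (4) shows that $\check\theta$ is consistent.

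With probability tending to one, the feasible set in Step 2 then lies in $\Theta_0$ and contains a fixed neighborhood of $\theta_0$. Hence $\|\hat M(\hat\theta)\|\le\|\hat M(\theta_0)\|$, and $\hat\theta$ is consistent by (4).

Condition (4) also implies that $G_0=\dot M(\theta_0)$ is injective. The first-order condition in Step 2 and a Taylor expansion give
$$\hat\theta-\theta_0=-(G_0^*G_0)^{-1}G_0^*\hat M(\theta_0)+o_p(n_1^{-1/2}),$$
where $*$ denotes the adjoint. $\Box$

### II.3 Proof of Proposition 2

Let $d(Z)$ be the centered version of $(Z^i/i!)_{i\ge1}$. By (A4),
$$M(\theta)=L_\theta s:=E_1\Big[d(Z)\otimes\sum_{x=1}^Ks_x(\varepsilon,Z)\{H_\theta(\phi_0^x(\varepsilon))-H_\theta(\varepsilon)\}\Big].$$
This defines $L_\theta$ on the Banach space of all bounded measurable $s$. By (S1), $L_\theta$ is Lipschitz in $\theta$. Also $L_{\theta_0}=0$.

For a unit vector $u$, let $\dot L_us$ be the derivative of $L_\theta s$ at $\theta_0$ in direction $u$. By compactness, (4) is equivalent to
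$$L_\theta s\ne0\ \text{ for }\theta\in\Theta_0\setminus\{\theta_0\},\qquad \dot L_us\ne0\ \text{ for }|u|=1. \tag{S2}$$
In these two maps, the functions multiplying $s_1$ are, respectively,
$$D_\theta(e)=H_\theta(\phi_0(e))-H_\theta(e),\qquad \dot D_u(e)=-H'_{\theta_0}(\phi_0(e))\,u^{\mathrm T}\dot\phi_{\theta_0}(e).$$
The second formula follows by writing $H_\theta(e)=H_\theta(\phi_\theta(e))$ before differentiating.

*Claim.* For $\theta$ and $u$ as in (S2), the coordinates of $D_\theta$ span an infinite-dimensional space of functions, and so do those of $\dot D_u$.

A finite-dimensional span would be closed under uniform limits. It would then contain the corresponding function for every $w\in\mathcal W$. It therefore suffices to show that the functions obtained from all $w\in\mathcal W$ span an infinite-dimensional space.

For $\theta\in\Theta_0\setminus\{\theta_0\}$, we have $\phi_0\ne\phi_\theta$. We also have $\phi_0\ne\phi_\theta^j$ for $j\ge2$, since equality would give $\phi_0(0)\ge\phi_\theta(0)+c$. By Lemma S1, some point $e_0$ has $\phi_0(e_0)$ outside its $\phi_\theta$-orbit. For a short interval $\mathcal O$ around $e_0$, the set $\phi_0(\mathcal O)$ then misses every $\phi_\theta$-iterate of $\mathcal O$. By local extension, $H_{\theta,w}\circ\phi_0-H_{\theta,w}$ can equal any member of $C_c^1(\mathcal O)$ on $\mathcal O$.

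For $\dot D_u$, use (C1) to choose a short interval $\mathcal O$ on which $u^{\mathrm T}\dot\phi_{\theta_0}\ne0$. Local extension on $\phi_0(\mathcal O)$ gives an infinite-dimensional family of derivatives there. This proves the claim.

*(i)* Take $s_1(e,z)=(z-E_1Z)h(e)$ with $h$ bounded, and let the other components of $s$ be zero. The first row of $L_\theta s$ is then
$$\operatorname{var}_1(Z)\,E_1\{h(\varepsilon)D_\theta(\varepsilon)\}.$$
Since $f>0$ and $D_\theta$ is continuous, the claim shows that $L_\theta$ has infinite rank. The same holds for $\dot L_u$.

By Lemma S2 and Baire's theorem, (S2) holds on a dense subset of the Banach space. The selection mechanisms form a convex set with nonempty interior, so (S2) holds on a dense subset of them. Openness of (4) follows from
$$\|L_\theta(s-\tilde s)\|=\|(L_\theta-L_{\theta_0})(s-\tilde s)\|\le C''|\theta-\theta_0|\,\|s-\tilde s\|_\infty .$$

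*(ii)* We first establish a completeness property. Let $D$ be bounded and continuous, and suppose that $\int s_1(e,Z)D(e)f(e)\,de$ is almost surely constant. The function
$$t\mapsto\int F_N\{t+b(e)\}D(e)f(e)\,de$$
is real analytic. It is constant on the support of $a(Z)$, which has a finite accumulation point, so it is constant on $\mathbb R$.

Its derivative is the convolution of the normal density with the image of the signed measure $D(e)f(e)\,de$ under $-b$. Taking Fourier transforms shows that this image measure is zero. Since $b$ is strictly monotone and $f>0$, we obtain $D=0$.

Polynomials are dense in $L_2(Z)$ because $Z$ is bounded. Hence $L_\theta s=0$ would force every coordinate of $D_\theta$ to vanish, and $\dot L_us=0$ would force $\dot D_u=0$. Both conclusions contradict the claim.

*(iii)* Denote the stated transform by $\chi(t)$, and let $\theta$ be a trial value of $\beta$. Every $C^1$ function $H$ with period $\theta$ has the form $H_{\theta,w}$. To see this, choose a nonnegative $w_0\in\mathcal W$ that is positive on $[0,C]$, and put $w=Hw_0/H_{\theta,w_0}$.

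Since $X$ is binary,
$$E_1\{(Z-E_1Z)e^{itY}\}=(e^{it\beta}-1)\chi(t).$$
If $M(\theta)=0$, the left side vanishes at $t=2\pi/\theta$. Thus $\beta/\theta$ is an integer, and within $\Theta_0$ this forces $\theta=\beta$. If $\dot M(\beta)=0$, the formula for $\dot D_u$ gives $\chi(2\pi/\beta)=0$, a contradiction. Hence (S2) holds. $\Box$

### II.4 Proof of Corollary 1

Suppose that two models in the class, with maps $\phi$ and $\tilde\phi$, give the same distribution of $(Y,Z)$. For continuous, compactly supported $w$, the function $H=\sum_jw\circ\tilde\phi^j$ is continuous and $\tilde\phi$-invariant. It is bounded because it takes all its values on $[0,\tilde\phi(0)]$.

By the second model, $H(Y)$ is independent of $Z$. Apply the completeness property in Section II.3 to the first model, with $D=H\circ\phi-H$. It gives $H\circ\phi=H$.

The functions $H$ separate the orbits of $\tilde\phi$. Lemma S1 therefore gives $\phi=\tilde\phi^j\ge\tilde\phi$ for some $j\ge1$. By symmetry, $\tilde\phi\ge\phi$. $\Box$

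### II.5 Proofs of Proposition 3 and Corollary 2

*Scores.* Multiply the primary distribution of $(\varepsilon,X,U)$ by
$$\{1+ta(\varepsilon)\}\{1+tb(Z)\}\{1+ts_0(\varepsilon,X,U)\}.$$
Here all three functions are bounded, $E_1a=E_1b=0$, and $E_1(s_0\mid\varepsilon,Z)=0$. This preserves (A4) and has score $s=a+b+s_0$. Such scores are dense among all latent scores preserving (A4), because those have additive conditional means given $(\varepsilon,Z)$.

Changing $\beta$ to $\beta+t$ at the same time gives a path for $(Y,X,U)$ with score $S+s$. Differentiability in quadratic mean follows from $E_1S^2<\infty$ and the continuity of translation in $L_2$. Integration by parts gives, for Lipschitz $h$,
$$E_1\{h(\varepsilon)S\mid X,U\}=X\,E_1\{h'(\varepsilon)\mid X,U\}. \tag{S3}$$
In particular, $E_1(S\mid X,U)=0$.

The observed score for $\beta$ is $\dot\ell=TE_1(S\mid Y,U)$. The nuisance scores are
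$$TE_1(s\mid Y,U)+(1-T)\{E_1(s\mid X,U)-E_1(s\mid U)\}, \tag{S4}$$
together with the scores for $q$ and for the auxiliary distribution of $U$.

*Orthogonal complement.* By (A3), any centered, square-integrable function of an observation can be written as
$$N=\frac1q\left\{TA(Y,U)+(1-T)\frac{\pi(U)}{1-\pi(U)}B(X,U)\right\},$$
with $A$ and $B$ integrable under the primary distribution. Orthogonality to the last two kinds of nuisance score means that $E_1A=0$ and $E_1(B\mid U)=0$. By (A2), the inner product of $N$ with (S4) is then $E_1\{(A+B)s\}$.

Varying $s_0$ shows that $A+B$ must be a function of $(\varepsilon,Z)$. Varying $a$ and $b$ shows that its conditional means given $\varepsilon$ and given $Z$ are zero. Since $Z$ is binary, the remaining requirement for $N\in\Lambda^\perp$ is exactly
$$A(\varepsilon+\beta X,U)+B(X,U)=\zeta h(\varepsilon)\quad\text{for some }h\text{ with }E_1h=0. \tag{S5}$$

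*Solution of (S5).* By positivity of $p$, for almost every $u$ and $\nu$-almost every $x$,
$$A(y,u)=\zeta h(y-\beta x)-B(x,u)\quad\text{for almost every }y. \tag{S6}$$
Let $\mathcal G$ be the set of $t$ for which $h(\cdot+t)-h$ is almost everywhere equal to a constant $\gamma(t)$. Then $\mathcal G$ is a group and $\gamma$ is additive. Translation is continuous in measure on bounded intervals, so $\mathcal G$ is closed and $\gamma$ is continuous. By (S6), $\mathcal G$ contains $\beta(x-x')$ for all $x,x'$ in a set of full $\nu$-measure.

If $X$ is not lattice, then $\mathcal G=\mathbb R$ and $\gamma(t)=\gamma_0t$. The function $h(e)-\gamma_0e$ is invariant under every translation, so it is constant almost everywhere. If $X$ is lattice, then $\beta\in\mathcal G$, and $h(e)-\gamma(\beta)e/\beta$ has period $\beta$. In both cases,
$$h(e)=\gamma_0(e-\alpha)+\xi(e),$$
where $\xi$ has period $\beta$ and mean zero, and $\xi=0$ in the non-lattice case.

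Substituting into (S6) and using $E_1(B\mid U)=0$ gives
$$B=-\zeta\gamma_0\beta\{X-m(U)\},\qquad A=\zeta\big[\gamma_0\{Y-\alpha-\beta m(U)\}+\xi(Y)\big]. \tag{S7}$$
Therefore $N=\gamma_0F+N_\xi$, where $N_\xi=T\zeta\xi(Y)/q$. Since $W<\infty$, the function $\xi$ is square-integrable. Conversely, every such $N$ satisfies (S5).

*Projection.* By (S3), $E(F\dot\ell)=E_1(\zeta\varepsilon S)=\Delta$. In the non-lattice case, $\Lambda^\perp$ is spanned by $F$, so $I=\Delta^2/W$.

In the lattice case, $g'(e)=-f(e)E_1(\zeta S\mid\varepsilon=e)$ is integrable. Wrapping this identity gives $\lambda=E_1(\zeta S\mid R)$. Both $\lambda$ and $\mu$ are square-integrable with mean zero. Since $R$ is independent of $Z$,
$$E(N_\xi N_{\tilde\xi})=\omega E_1(\xi\tilde\xi),\qquad E(FN_\xi)=\omega E_1(\mu\xi),\qquad E(\dot\ell N_\xi)=E_1(\lambda\xi).$$
Thus $F-N_\mu$ is orthogonal to every $N_\xi$, and its variance is $W-\omega E_1\mu^2$. This variance is positive because the auxiliary part of $F$ is nonzero. The efficient score is therefore
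$$N_\lambda/\omega+\kappa(F-N_\mu), \tag{S8}$$
and its variance is (7).

*Primary sample alone.* The same argument applies with $T=q=1$ and $B=0$. Since $X$ is nondegenerate given $U$, (S7) forces $\gamma_0=0$. In the non-lattice case, the orthogonal complement is $\{0\}$. In the lattice case it is $\{\zeta\xi(R)\}$, and the efficient score is $\sigma^2\zeta\lambda(R)$, with variance $J$. As $\bar g$ is absolutely continuous, $J=0$ if and only if $\bar g$ is constant.

*Corollary 2.* Let $r(U)$ be the ratio of the primary to the auxiliary density of $U$. The auxiliary part of $W$ equals
$$(1-q)^{-1}\beta^2E_1\big[r(U)\zeta^2\{X-m(U)\}^2\big],$$
which tends to infinity as $q\to1$. The quantities $\Delta$, $\lambda$, and $\mu$ do not depend on $q$, and $\omega$ stays bounded. The conclusion follows from (7). $\Box$

### II.6 Proof of Proposition 4

Let $L_2^0(R)$ be the space of centered, square-integrable functions of $R$. Define $L:\ell_2\to L_2^0(R)$ by
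$$La=\langle a,v_\beta(R)-E_1v_\beta(R)\rangle.$$
Then $L^*\xi=E_1(\xi v_\beta)$, and the covariance operator of $v_\beta(Y)$ is $\Sigma=L^*L$. The map $L^*$ is injective because trigonometric polynomials are dense.

Since $v_\beta'$ has period $\beta$, Assumption (A4) and (S3) give
$$G:=-E_1\{\zeta\,\partial_bv_b(Y)\}\big|_{b=\beta}=E_1\{\zeta v_\beta'(\varepsilon)(\varepsilon/\beta+X)\}=E_1\{\zeta Xv'_\beta(\varepsilon)\}=L^*\lambda .$$

For $b$ near $\beta$, the norms of $v_b(y)$, $\partial_bv_b(y)$, and $\partial_b^2v_b(y)$ are $O(1)$, $O(|y|)$, and $O(|y|+y^2)$. Because $E_1Y^2<\infty$, both $\hat\Sigma-\Sigma$ and $\hat G-G$ are $O_p(n_1^{-1/2})$ in norm. For any $\tilde\beta=\beta+O_p(n_1^{-1/2})$, a Taylor expansion also gives
$$\hat Q(\tilde\beta)=\tilde E_1\big[\zeta\{v_\beta(R)-E_1v_\beta(R)\}\big]-G(\tilde\beta-\beta)+O_p(n_1^{-1}). \tag{S9}$$

Now let $\xi\in L_2^0(R)$ and suppose that $\hat\Gamma_\xi=L^*\xi+O_p(n_1^{-1/2})$. Put $\hat a=(\hat\Sigma+\tau)^{-1}\hat\Gamma_\xi$ and $a_\tau=(\Sigma+\tau)^{-1}L^*\xi$. The resolvent identity gives
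$$\|a_\tau\|=O(\tau^{-1}),\qquad \|\hat a-a_\tau\|=O_p(\tau^{-2}n_1^{-1/2})=o_p(1).$$
By the spectral theorem and injectivity of $L^*$,
$$La_\tau=LL^*(LL^*+\tau)^{-1}\xi\to\xi\quad\text{in }L_2^0(R).$$
Taking inner products in (S9), and applying Chebyshev's inequality to $\tilde E_1\{\zeta(La_\tau-\xi)\}$, yields
$$\langle\hat a,\hat Q(\tilde\beta)\rangle=\tilde E_1(\zeta\xi)-E_1(\xi\lambda)(\tilde\beta-\beta)+o_p(n_1^{-1/2}). \tag{S10}$$
The same bounds give $\langle\hat a,\hat\Gamma_{\tilde\xi}\rangle\to E_1(\xi\tilde\xi)$ in probability, for any second such pair $(\tilde\xi,\hat\Gamma_{\tilde\xi})$.

*(i)* Apply these results with $\xi=\tilde\xi=\lambda$ and $\tilde\beta=\check\beta$. Then
$$\hat\beta_{\rm P}-\beta=\tilde E_1(\zeta\lambda)/E_1\lambda^2+o_p(n_1^{-1/2}).$$
The influence function is the primary-sample efficient score divided by $J$.

*(ii)* Condition (C4) and the bounds on $v_b$ give $\hat\Gamma=L^*\mu+O_p(n^{-1/2})$. Hence $\hat I$ and $\hat\kappa$ are consistent. Also $\tilde E_1(\zeta\xi)=\tilde E(N_\xi)+o_p(n^{-1/2})$, because $n_1/n\to q$.

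By (2) and (S10) with $\xi=\mu$, the expression in braces in (8) equals
$$\tilde E(F-N_\mu)-\{\Delta-E_1(\lambda\mu)\}(\hat\beta_{\rm P}-\beta)+o_p(n^{-1/2}).$$
This is $O_p(n^{-1/2})$, so the correction is retained with probability tending to one. By (7),
$$I-\kappa\{\Delta-E_1(\lambda\mu)\}=qJ=E_1\lambda^2/\omega.$$
Combining this identity with part (i) gives
$$\hat\beta_{\rm eff}-\beta=I^{-1}\tilde E\{N_\lambda/\omega+\kappa(F-N_\mu)\}+o_p(n^{-1/2}).$$
By (S8), the influence function is the efficient one.

*(iii)* By construction, $|\hat\beta_{\rm eff}-\hat\beta_{\rm P}|\le n_1^{-1/2}\log n_1$. The conclusion follows from part (i). $\Box$
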